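# How Many Cutting Sets Does Mixed Integer Decision-Dependent Uncertainty Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric column-and-constraint generation solves two-stage robust programs with decision-dependent uncertainty (DDU) by generating scenarios that move with the first-stage decision. For a mixed integer DDU set, the algorithm of Wang and Zeng moves only the continuous part of a scenario and enumerates the integer part. In this paper, we ask how many cutting sets are needed when the integer part may move too.

For right-hand-side dependence, we move it by rounding basic solutions in suitable lattice bases. For every constraint matrix, we determine the worst-case number of such cutting sets up to a factor that depends only on the number $m$ of integer uncertain variables. It is the *average* number of vertices of Gomory's corner polyhedra, summed over the bases of the matrix. In fixed dimensions this is $O(\log^{m-1}\Delta)$, where $\Delta$ is the largest subdeterminant, whereas the existing algorithm can need exponentially many iterations already for $m=3$. We also remove the enumeration under left-hand-side dependence and under mixed integer recourse.

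## 1 Introduction

Column-and-constraint generation (C&CG) solves two-stage robust optimization (RO) by adding one worst-case scenario at a time, with a copy of the recourse problem, to a master problem [20]. Under DDU, a scenario found for one decision may be irrelevant to the next. Parametric C&CG [19] therefore adds a scenario that moves with the decision, described by the optimality conditions of a linear program. The variables and constraints added in one iteration are called a *cutting set*.

Wang and Zeng [18] extend this method to mixed integer DDU sets. Since optimality conditions are not available for the integer variables, each cutting set fixes them. As a result, all their iteration bounds for this case, except the one that counts first-stage decisions, contain the number $|\mathbb U_d|$ of possible integer parts. If the integer variables count customers, vehicles or failed units, this number is exponential in the input length even for one variable. It is natural to ask whether this enumeration is necessary, and what should replace $|\mathbb U_d|$ if it is not.

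We answer both questions. Let the DDU set have a fixed integer matrix $F$ with $\mu$ rows and $n$ variables, $m$ of which are integer. For each basis of $F$, average the number of vertices of its corner polyhedron over the right-hand side, and let $\nu(F)$ be the sum of these averages. We give a variant of parametric C&CG that generates at most
$$(20m^8)^m\,\nu(F)\ \le\ (20m^8)^m\binom{\mu}{n}\binom{n}{m}(1+m\ln\Delta)^{m-1}$$
cutting sets, whatever the first-stage set, the right-hand side and the linear recourse. Conversely, every $F$ has an instance that needs $\nu(F)$ of them. One consequence may be of separate interest: no corner polyhedron has more than $(20m^8)^m$ times the average number of vertices for its basis.

Two lines of work in integer programming are closest to ours. The first counts the vertices of a *single* integer hull. Shevchenko [17], Hayes and Larman [11] and Cook et al. [5] prove polylogarithmic upper bounds by a reflection argument that we reuse. Matching lower bounds are due to Veselov and Chirkov, who use averaging (see [21]), and to Bárány et al. [4]. Mixed integer hulls are treated in [12]. These results do not say how vertices move with the right-hand side.

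The second line is parametric integer programming. Kannan [13] and Eisenbrand and Shmonin [8] introduce rounded affine maps like ours in order to produce *one* feasible point for each right-hand side, and Köppe et al. [14] apply this to bilevel programs. The bound in [8, Theorem 4.1] is polynomial in fixed dimension, but its degree contains the product of the first $n$ flatness constants. Eisenbrand and Rothvoss [7] describe the integer hull affinely on each residue class of the right-hand side. Our maps produce *all* vertices, allow any number of continuous variables, and are optimal in number, up to a factor depending only on $m$, for each individual matrix.

Section 2 gives the formulation and shows that the existing cutting sets can be exponentially many. Section 3 treats right-hand-side (RHS) dependence. Section 4 treats left-hand-side (LHS) dependence, which needs a different device, and Section 5 treats mixed integer recourse. Section 6 concludes. One lattice lemma is proved in the Appendix.

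## 2 Formulation and Basic Properties

### 2.1 The Formulation

We consider
$$w^*=\inf_{x\in\mathcal X}\ c_1x+\eta_o(x),\qquad \eta_o(x)=\max_{u\in\mathcal U(x)}Q(x,u),\qquad Q(x,u)=\min_{y\in\mathcal Y(x,u)}c_2y, \tag{1}$$
where $\mathcal X$ is a mixed integer set and
$$\mathcal U(x)=\{u=(u_c,u_d)\in\mathbb R^{n-m}\times\mathbb Z^m:\ F(x)u\le b(x)\},\qquad b(x)=h+Gx,$$
$$\mathcal Y(x,u)=\{y\ge 0:\ B_2y\ge d-B_1x-Eu\}.$$
The data are rational and $m\ge1$. The matrix $F(x)=[F_c(x)\ F_d(x)]$ is integer, and its $\mu$ rows include all sign restrictions and bounds on $u$. We set $Q=+\infty$ when the recourse is infeasible. Except in Section 4, $F(x)=F$ is constant.

We keep the three assumptions of [18].

- (A1) $\mathcal U(x)$ is nonempty for $x\in\mathcal X$.
- (A2) $\mathcal U(x)$ is bounded for $x\in\mathcal X$.
- (A3) $w_R=\inf\{c_1x+Q(x,u):x\in\mathcal X,\ u\in\mathcal U(x)\}$ is finite.

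The first two imply that $F$ has rank $n$.

A *scenario map* assigns a point $u(x)\in\mathbb R^{n-m}\times\mathbb Z^m$ to each $x$. Its cutting set is
$$u(x)\notin\mathcal U(x)\qquad\text{or}\qquad y\in\mathcal Y(x,u(x)),\ \ \eta\ge c_2y, \tag{2}$$
with its own copy of $y$. The *master problem* of a finite family of cutting sets minimizes $c_1x+\eta$ subject to $x\in\mathcal X$, $c_1x+\eta\ge w_R$ and those cutting sets. It is a relaxation of (1). The family is *exact* if the master problem has value $w^*$.

### 2.2 Basic Properties

Let $F$ be any integer matrix of rank $n$, and let $\Delta\ge1$ bound the absolute values of its subdeterminants. For $b\in\mathbb R^\mu$, write $U_b=\{u\in\mathbb R^{n-m}\times\mathbb Z^m:Fu\le b\}$. By a *vertex* of a set we mean an extreme point of its convex hull. Since $Q(x,\cdot)$ is convex and $\operatorname{conv}\mathcal U(x)$ is a polytope, some vertex of $\mathcal U(x)$ is a worst-case scenario.

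A *basis* $\mathbb B$ is a set of $n$ linearly independent rows. A *frame* $(I,J)$ is a partition of a basis such that $|I|=n-m$ and $F_{c,I}$ is nonsingular. Eliminating $u_c$ by the rows in $I$ turns row $i$ into
$$a_i=F_{d,i}-F_{c,i}F_{c,I}^{-1}F_{d,I}.$$
Let $D=|\det F_{c,I}|$, with $D=1$ if $n=m$. By Cramer's rule, $Da_i$ is integer.

To a frame we attach the matrix $A$ with rows $a_j$, $j\in J$, and the lattice $\Lambda=A\mathbb Z^m$. Note that $\det\Lambda=|\det F_{\mathbb B}|/D$. Let $f(b)$ consist of the last $m$ coordinates of the basic solution $F_{\mathbb B}^{-1}b_{\mathbb B}$. Then
$$F_Iu=b_I\quad\Longrightarrow\quad b_J-F_Ju=A\,(f(b)-u_d). \tag{3}$$
A positive vector $p\in\mathbb R^m$ is *admissible* for $\Lambda$ if no nonzero $v\in\Lambda$ satisfies $|v|\le p$. Absolute values, floors and inequalities are taken componentwise.

**Lemma 1.** *Let $u^*$ be a vertex of $U_b$, let $s=b-Fu^*$, and let $\sigma_i=\max\{s_i,1/(2\Delta)\}$. There is a frame $(I,J)$ such that $s_I=0$ and $\sigma_J/m$ is admissible for its lattice.*

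*Proof.* The point $u_c^*$ is a vertex of the polyhedron obtained by fixing $u_d=u^*_d$. Hence there is a set $I$ of $n-m$ tight rows with $F_{c,I}$ nonsingular.

Suppose $\delta\in\mathbb Z^m$ satisfies $|a_i\delta|\le\sigma_i$ for all $i$. As $a_i\delta$ is a multiple of $1/D$ and $D\le\Delta$, we have $|a_i\delta|\le s_i$ for all $i$. Both points $u^*\pm(-F_{c,I}^{-1}F_{d,I}\delta,\ \delta)$ then lie in $U_b$, so $\delta=0$.

The rows $a_i$ span $\mathbb R^m$ because $F$ has rank $n$. Choose $m$ rows $J$ that maximize $|\det(a_j/\sigma_j)_{j\in J}|$. By Cramer's rule, each $a_i/\sigma_i$ is a combination of the $a_j/\sigma_j$, $j\in J$, with coefficients in $[-1,1]$. So $|A\delta|\le\sigma_J/m$ implies $|a_i\delta|\le\sigma_i$ for all $i$, and hence $\delta=0$. □

### 2.3 A Discussion on Existing Cutting Sets

Two kinds of cutting sets for mixed integer DDU appear in [18, Section 3]. Those of the algorithm *parametric C&CG-MIU* fix $u_d$, and are switched off when no point of $\mathcal U(x)$ has that integer part. Those of the bilevel reformulation take a dual vector $\pi\ge0$ of the recourse and let the master problem choose $u\in\arg\max\{-\pi^\top Eu:u\in\mathcal U(x)\}$.

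One might expect the second kind to be efficient if only the integer $\arg\max$ could be modeled. This is not so.

**Proposition 2.** *For every $q\ge1$ there is an instance of size polynomial in $q$, with $n=m=3$ and $\mu=9$, on which every exact family of cutting sets of these two kinds has at least $2^{q-1}$ members.*

*Proof.* Let $\mathcal X=\{0,1\}^q$, $c_1=0$, $N=2^q$ and $\xi=\sum_{k=0}^{q-1}2^kx_k$. Let $\mathcal U(x)$ consist of the points $(\delta_1,\delta_2,t)\in\mathbb Z^3_+$ with
$$\delta_1+\delta_2\le1,\quad |t-\xi|\le N(\delta_1+\delta_2),\quad t\le2N(1-\delta_1),\quad |t-2\xi|\le2N(1-\delta_2).$$
These points are $u^0=(0,0,\xi)$, $(1,0,0)$ and $(0,1,2\xi)$. At them, $(\varphi,\psi)=(\delta_2-\delta_1,\ t-\xi-\delta_1-\delta_2)$ equals $(0,0)$, $(-1,-\xi-1)$ and $(1,\xi-1)$, respectively. Take the recourse
$$\min\Big\{y_*+\sum_k2^ky_k:\ y_*\ge\psi+N,\ \ y_k\ge1+x_k-\varphi,\ \ y_k\ge2-x_k,\ \ y\ge0\Big\}.$$
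Its value is $3N-2+\psi-\xi\varphi$. This is $3N-2$ at $u^0$ and $3N-3$ at the other two points. So, for each $x$, some member of an exact family must force the scenario $u^0$.

A cutting set of the first kind does so for at most one $\xi$. For the second kind, the maximized function is $\pi_*\psi-\alpha\varphi$ plus terms free of $u$, for some constants $\pi_*,\alpha\ge0$. The point $u^0$ is its only maximizer exactly when $\pi_*(\xi-1)<\alpha<\pi_*(\xi+1)$. This holds for at most two values of $\xi$. □

## 3 Two-Stage RO with RHS Dependence

### 3.1 Rounding Based Reformulation

A *rounding rule* $\rho=(I,J,V,z)$ consists of a frame, a unimodular $m\times m$ matrix $V$ and a vector $z\in\mathbb Z^m$. It maps $b$ to the point $\rho(b)=u$ defined by
$$u_d=V\big(\lfloor V^{-1}f(b)\rfloor-z\big),\qquad F_Iu=b_I. \tag{4}$$
Thus it rounds a basic solution in the lattice basis $V$, as in Babai's procedure [2], and shifts the result. For the scenario map $x\mapsto\rho(b(x))$, the cutting set (2) reads
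$$\begin{aligned}&k\in\mathbb Z^m,\quad 0\le V^{-1}f(b(x))-k<\mathbf 1,\quad u_d=V(k-z),\quad F_Iu=b_I(x),\\ &F_iu>b_i(x)\text{ for some }i\qquad\text{or}\qquad y\in\mathcal Y(x,u),\ \ \eta\ge c_2y.\end{aligned} \tag{5}$$

Next we define the quantity that governs how many rules are needed. For a basis $\mathbb B$ and $f\in\mathbb R^m$, let
$$C_{\mathbb B}(f)=\{u\in\mathbb R^{n-m}\times\mathbb Z^m:\ F_{\mathbb B}u\le F_{d,\mathbb B}f\}.$$
Its convex hull is a corner polyhedron [9]. Every corner polyhedron of $\mathbb B$ is a translate of one with $f\in[0,1)^m$. Let $\nu_{\mathbb B}(f)$ be the number of vertices of $C_{\mathbb B}(f)$, and put
$$\bar\nu_{\mathbb B}=\int_{[0,1)^m}\nu_{\mathbb B}(f)\,df,\qquad \nu(F)=\sum_{\mathbb B}\bar\nu_{\mathbb B}.$$
This average can be written in terms of volumes. For a frame with lattice $\Lambda$, let
$$S=\{s\in\mathbb R^m_+:\ s\text{ is a vertex of }(s+\Lambda)\cap\mathbb R^m_+\}.$$

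**Lemma 3.** *We have*
$$\nu(F)=\sum_{\text{frames}}\frac{\operatorname{vol}S}{\det\Lambda}\ \le\ \binom\mu n\binom nm(1+m\ln\Delta)^{m-1}.$$

*Proof.* Fix a frame. The lattice $D\Lambda\subseteq\mathbb Z^m$ has index $\Gamma=D^{m-1}|\det F_{\mathbb B}|\le\Delta^m$. A point $s\ge0$ lies in $S$ exactly when $0$ is a vertex of $\{v\in\Lambda:v\ge-s\}$, and this set depends only on $k=\lfloor Ds\rfloor$. So $DS$ is a union of cubes $k+[0,1)^m$.

If $k$ occurs, no nonzero $v\in D\Lambda$ satisfies $|v|\le k$. As in Gomory's argument [9], the integer points of $[0,k]$ are then pairwise incongruent modulo $D\Lambda$, so $\prod_j(k_j+1)\le\Gamma$. Given $k_1,\dots,k_{m-1}$, there are at most $\Gamma/\prod_{j<m}(k_j+1)$ choices of $k_m$. Summing, at most $\Gamma(1+\ln\Gamma)^{m-1}$ cubes occur. Hence
$$\operatorname{vol}S/\det\Lambda=\operatorname{vol}(DS)/\Gamma\le(1+m\ln\Delta)^{m-1}.$$
As there are at most $\binom\mu n\binom nm$ frames, the inequality follows.

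For the identity, fix $\mathbb B$. Call $f$ *generic* if $DAf$ has no integer coordinate for any frame of $\mathbb B$. Generic points form an open set whose complement has measure zero.

As in Lemma 1, each vertex of $C_{\mathbb B}(f)$ is tight on $I$ for some frame $(I,J)$ of $\mathbb B$. For generic $f$, (3) shows that no row of $J$ is tight there, so this frame is unique. The points tight on $I$ span a face of the convex hull, and (3) maps them affinely and bijectively onto $(Af+\Lambda)\cap\mathbb R^m_+$. Therefore
$$\nu_{\mathbb B}(f)=\sum_{\text{frames of }\mathbb B}|(Af+\Lambda)\cap S|\qquad\text{for generic }f. \tag{6}$$
The integral of each term over $[0,1)^m$ is $\operatorname{vol}S/\det\Lambda$. □

Lemma 1 attaches an admissible box to each vertex, but this box may be too small to be counted by volume. The next lemma replaces it by a box whose volume is comparable to $\det\Lambda$. It is a form of Davenport's lemma [6]. The Appendix proves it with a loss per coordinate that is polynomial in $m$.

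**Lemma 4.** *Let $p$ be admissible for a lattice $\Lambda\subset\mathbb R^m$ of rank $m$. There is an admissible vector $r$, whose entries are integer powers of $2$, such that*
$$r\ge p/(2m^2)\qquad\text{and}\qquad\prod_jr_j\ge(2m^2)^{-m}\det\Lambda.$$

We can now prove the main structural result. Let $\kappa_m=(20m^8)^m$.

**Theorem 5.** *For every integer matrix $F$ of rank $n$, there is a family $\mathcal R(F)$ of at most $\kappa_m\nu(F)$ rounding rules with the following property. For every $b\in\mathbb R^\mu$, every vertex of $U_b$ equals $\rho(b)$ for some $\rho\in\mathcal R(F)$.*

*Proof.* Fix a frame. Call $r$ *large* if it is admissible, its entries are integer powers of $2$, and $\prod_jr_j\ge(2m^2)^{-m}\det\Lambda$.

Claim 1: There are at most $(4m^3)^m\operatorname{vol}S/\det\Lambda$ large vectors.

*Proof of Claim 1.* Let $r$ be large and $0\le s\le r/m$. Any other point $s'$ of $(s+\Lambda)\cap\mathbb R^m_+$ satisfies $\sum_js'_j/r_j>1$, for otherwise $s,s'\in[0,r]$ and $|s-s'|\le r$. Since $\sum_js_j/r_j\le1$, it follows that $s\in S$.

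So $S$ contains the box $\prod_j\big(r_j/(2m),\,r_j/m\big]$, whose volume is at least $(4m^3)^{-m}\det\Lambda$. The boxes of distinct large vectors are disjoint, because their entries are powers of $2$. □

Claim 2: For each admissible $r$, there is a unimodular $V_r$ such that $\|(AV_r)^{-1}s\|_\infty\le m^2\max_j|s_j|/r_j$ for all $s\in\mathbb R^m$.

*Proof of Claim 2.* Let $\Lambda'=\operatorname{diag}(r)^{-1}\Lambda$, and let $\lambda_i$ denote Euclidean successive minima. Admissibility gives $\lambda_1(\Lambda')>1$. By Banaszczyk's transference theorem [3], the dual lattice satisfies $\lambda_1(\Lambda')\lambda_m(\Lambda'^*)\le m$.

By [15], a Korkin–Zolotarev basis $g_1,\dots,g_m$ of $\Lambda'^*$ satisfies $\|g_i\|_2^2\le\frac{i+3}4\lambda_i(\Lambda'^*)^2$. Hence $\|g_i\|_2\le m^{3/2}$. The basis of $\Lambda'$ dual to it has the form $\operatorname{diag}(r)^{-1}AV_r$ with $V_r$ unimodular. The $i$-th entry of $(AV_r)^{-1}s$ is then $g_i^\top\operatorname{diag}(r)^{-1}s$, and the claim follows by Cauchy–Schwarz. □

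Fix one $V_r$ for each frame and each large $r$. Let $\mathcal R(F)$ consist of all rules $(I,J,V_r,z)$ with $r$ large and $\|z\|_\infty\le2m^5$. There are at most $(5m^5)^m$ choices of $z$, so Claim 1 and Lemma 3 give $|\mathcal R(F)|\le\kappa_m\nu(F)$.

Let $u^*$ be a vertex of $U_b$. Take the frame of Lemma 1, and apply Lemma 4 to $p=\sigma_J/m$. This gives a large $r$ with $0\le s_J\le2m^3r$. By (3),
$$V_r^{-1}f(b)-V_r^{-1}u_d^*=(AV_r)^{-1}s_J.$$
By Claim 2, $z=\lfloor(AV_r)^{-1}s_J\rfloor$ satisfies $\|z\|_\infty\le2m^5$. As $V_r^{-1}u_d^*$ is integer, taking floors gives $u_d^*=V_r(\lfloor V_r^{-1}f(b)\rfloor-z)$. Together with $s_I=0$, this is (4). □

Applying the theorem to the matrix $F_{\mathbb B}$ compares the worst right-hand side with a random one.

**Corollary 1.** *For every basis, $\max_f\nu_{\mathbb B}(f)\le\kappa_m\bar\nu_{\mathbb B}$.* □

Since some vertex is always a worst-case scenario, we also obtain a single-level reformulation.

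**Corollary 2.** *Problem (1) is equivalent to the master problem with the cutting sets (5) for $\rho\in\mathcal R(F)$.* □

**Remark 1.** (i) If $b(x)$ is integer on $\mathcal X$, Cramer's rule shows that the strict inequalities in (5) hold with margin $1/\Delta$. If $\mathcal X$ is also bounded, (5) is a mixed integer linear system with $m$ general integer variables and $\mu$ binary indicators.

(ii) If $b(x)$ varies continuously, strict inequalities cannot be avoided. For $\mathcal X=[0,1]$, $c_1=-1$, $\mathcal U(x)=\{u\in\mathbb Z:0\le u\le x\}$ and $Q=u$, the infimum $w^*=-1$ is not attained.

### 3.2 Parametric C&CG with Rounding

The rules can be generated as they are needed. Let $TOL\ge0$ be the optimality tolerance. It may be zero whenever the master problems attain their values, as in Remark 1(i).

**Parametric C&CG-R**

**Step 1.** Start with no cutting sets.

**Step 2.** If the master problem is infeasible, report that (1) is infeasible and stop. Otherwise, find a solution $(x^*,\eta^*)$ within $TOL$ of its value.

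**Step 3.** Solve the subproblems SP1–SP3 of [18] at $x^*$. They return $\eta_o(x^*)$ and a dual vector $\pi$ of the recourse at a worst-case scenario. This vector is optimal if $\eta_o(x^*)$ is finite, and is a ray certifying infeasibility otherwise.

**Step 4.** If $\eta_o(x^*)\le\eta^*$, return $x^*$ and stop.

**Step 5.** Let $u^*$ maximize $(-\pi^\top Eu,u_1,\dots,u_n)$ lexicographically over $\mathcal U(x^*)$. Following the proof of Theorem 5, find $\rho\in\mathcal R(F)$ with $\rho(b(x^*))=u^*$. Add its cutting set (5) and go to Step 2. □

**Remark 2.** For fixed $m$, the rule is computed from $u^*$ in polynomial time. The set $I$ comes from Gaussian elimination, and $J$ from comparing $\binom\mu m$ determinants. The vector $r$ comes from trying the $m!$ coordinate orders in the Appendix. The successive minima, the admissibility tests and $V_r$ are lattice computations in dimension $m$. A deterministic routine for $V_r$ ensures that all iterations draw from the same family.

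### 3.3 Convergence and Complexity

**Theorem 6.** *Parametric C&CG-R stops after generating at most*
$$\kappa_m\nu(F)\ \le\ \kappa_m\binom\mu n\binom nm(1+m\ln\Delta)^{m-1}$$
*cutting sets. It either correctly reports infeasibility or returns $x^*$ with $c_1x^*+\eta_o(x^*)\le w^*+TOL$.*

*Proof.* The master problem is a relaxation, so a stop in Step 2 is correct. At a stop in Step 4, we have $c_1x^*+\eta_o(x^*)\le c_1x^*+\eta^*\le w^*+TOL$.

In Step 5, $u^*$ is a vertex because it is a lexicographic maximizer. It also maximizes $\pi^\top(d-B_1x^*-Eu)$ over $\mathcal U(x^*)$. So $Q(x^*,u^*)=\eta_o(x^*)$, by weak duality in the finite case and by Farkas' lemma otherwise.

If the cutting set of $\rho$ were already present, it would force $\eta^*\ge Q(x^*,u^*)=\eta_o(x^*)$, and the algorithm would have stopped in Step 4. Hence no rule is generated twice, and the bounds follow from Theorem 5 and Lemma 3. □

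The instances of Proposition 2 have $\ln\Delta=O(q)$, so they are now solved with $O(q^2)$ cutting sets. The next result shows that $\nu(F)$ is the right quantity for every matrix.

**Theorem 7.** *Let $F$ be an integer matrix with $\{u\in\mathbb R^n:Fu\le0\}=\{0\}$. There is an instance of (1) with this matrix and a binary first stage, satisfying (A1)–(A3), on which:*

*(i) every exact family of rounding rules has at least $\nu(F)$ members;*

*(ii) every exact family of scenario maps that depend on $x$ only through $b(x)$ has at least $\nu(F)/\binom\mu n$ members.*

*Proof.* By (6) and the cube structure of $DS$, the function $\nu_{\mathbb B}$ is locally constant on the generic points. So for each basis we can choose a rational $f$ with $\nu_{\mathbb B}(f)\ge\bar\nu_{\mathbb B}$. Let $W_{\mathbb B}$ be the vertex set of $C_{\mathbb B}(f)$, which is finite by Corollary 1. Put $N=\sum_{\mathbb B}|W_{\mathbb B}|\ge\nu(F)$.

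Let $b^{\mathbb B}$ equal $F_{d,\mathbb B}f$ on $\mathbb B$. Choose its other entries rational and so large that $U_{b^{\mathbb B}}$ contains $W_{\mathbb B}$ and has at least two points. Let $\Theta$ be the product of the absolute determinants of all bases, and let $g^{\mathbb B}$ equal $0$ on $\mathbb B$ and $\Theta$ elsewhere.

Index the first-stage variables by the triples $\ell=(\mathbb B,k,v)$ with $k\in\{0,\dots,N^2\}$ and $v\in W_{\mathbb B}$, and write $v_\ell=v$. Let $\mathcal X$ be the set of unit vectors $e_\ell$, let $c_1=0$, and let $b(e_\ell)=b^{\mathbb B}+kg^{\mathbb B}$.

Then $W_{\mathbb B}\subseteq\mathcal U(e_\ell)\subseteq C_{\mathbb B}(f)$. So $v_\ell$ is a vertex of $\mathcal U(e_\ell)$, and is the only maximizer there of some rational linear function $\gamma_\ell u$. Take the recourse
$$Q(x,u)=\min\{y\ge0:\ y\ge1+\gamma_\ell(u-v_\ell)-M(1-x_\ell)\ \text{ for all }\ell\}.$$
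For large $M$, we have $Q(e_\ell,u)=\max\{0,\,1+\gamma_\ell(u-v_\ell)\}$ on $\mathcal U(e_\ell)$. This is $1$ at $v_\ell$ and less than $1$ elsewhere. Thus $w_R<w^*=1$, and for each $\ell$ an exact family contains a map that sends $b(e_\ell)$ to $v_\ell$.

The triples with given $\mathbb B$ and $k$ share one right-hand side, so they need $|W_{\mathbb B}|$ distinct maps. Taking the basis with the largest $|W_{\mathbb B}|$ proves (ii).

For (i), suppose an exact family has fewer than $N$ rules. Fix $\mathbb B$, and consider a rule $\rho$ with a different basis $\mathbb B'$. The vector $\tau=F_{\mathbb B'}^{-1}g^{\mathbb B}_{\mathbb B'}$ is integer and nonzero, and (4) gives
$$\rho(b^{\mathbb B}+kg^{\mathbb B})=\rho(b^{\mathbb B})+k\tau.$$
So $\rho$ produces a point of $W_{\mathbb B}$ for at most $N$ values of $k$. Hence there is a $k$ at which no rule with another basis produces a point of $W_{\mathbb B}$. The family must therefore contain $|W_{\mathbb B}|$ rules with basis $\mathbb B$. Summing over $\mathbb B$ gives at least $N$ rules, a contradiction. □

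**Remark 3.** (i) Suppose a cutting set lets the master problem choose among scenarios determined by $b(x)$. It is then no stronger than the cutting set of one such choice. So part (ii) covers both kinds in Section 2.3. No method of this general type can improve the worst-case count for any $F$ by more than the factor $\kappa_m\binom\mu n$.

(ii) The exponent $m-1$ is sharp. By a theorem of Veselov [21, Theorem 6], for fixed $m$ there are knapsack sets in $m$ variables with coefficients at most $\alpha$ and $\Omega(\log^{m-1}\alpha)$ vertices. Their matrices have subdeterminants at most $\alpha$, and Theorem 5 gives $\nu(F)=\Omega(\log^{m-1}\alpha)$.

## 4 Two-Stage RO with LHS Dependence

Now let $F(x)$ vary. Assume that $F(x)$ and $b(x)$ are integer on $\mathcal X$. Let $\Delta$ bound the subdeterminants of all $F(x)$, and let $H\ge1$ bound all slacks $b_i(x)-F_i(x)u$ with $x\in\mathcal X$ and $u\in\mathcal U(x)$.

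Rounding rules are no longer efficient. For a prime $P$ and $x\in\{1,\dots,P-1\}$, consider
$$\mathcal U(x)=\{u\in\mathbb Z^2:\ xu_1-Pu_2=1,\ 0\le u_1\le P\}.$$
Its only point has $u_1=x^{-1}\bmod P$. The basic solutions are $(0,-1/P)$ and $(P,\,x-1/P)$, so each rule (4) returns a value of $u_1$ that does not depend on $x$. Producing all vertices takes $P-1$ rules.

### 4.1 Cutting Sets Based on Split Certificates

We instead require the master problem either to exhibit a mixed integer point in a given box, or to prove that a smaller concentric box has none. Because of the gap between the two boxes, one split disjunction always suffices as a proof.

Let $\epsilon=1/(28m^3)$. An *index* $(I,J,p,\hat s)$ consists of disjoint row sets of sizes $n-m$ and $m$, a positive vector $p\in\mathbb R^J$ and a center $\hat s\in\mathbb R^J$. Write $\mathbb B=I\cup J$, which need not be a basis for every $x$. For $\theta>0$, put
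$$Z_\theta(x)=\{u\in\mathbb R^{n-m}\times\mathbb Z^m:\ F_I(x)u=b_I(x),\ \ |b_J(x)-F_J(x)u-\hat s|\le\theta p\}.$$
A *certificate* is a pair $\lambda\in\mathbb R^{\mathbb B}$, $k_0\in\mathbb Z$ such that
$$\begin{aligned}&\lambda^\top F_{c,\mathbb B}(x)=0,\qquad\lambda^\top F_{d,\mathbb B}(x)\in\mathbb Z^m,\\&\tfrac18+\epsilon\,p^\top|\lambda_J|\ \le\ \lambda^\top b_{\mathbb B}(x)-\lambda_J^\top\hat s-k_0\ \le\ \tfrac78-\epsilon\,p^\top|\lambda_J|.\end{aligned} \tag{7}$$

**Lemma 8.** *(i) If a certificate exists, then $Z_\epsilon(x)=\emptyset$. (ii) If $Z_1(x)=\emptyset$, then a certificate exists.*

*Proof.* Let $t=b_{\mathbb B}(x)-(0,\hat s)$ and $\mathcal G=F_{\mathbb B}(x)(\mathbb R^{n-m}\times\mathbb Z^m)$. The first line of (7) says that $\lambda$ takes integer values on $\mathcal G$. The second says, for a suitable $k_0$, that $\beta=\operatorname{dist}(\lambda^\top t,\mathbb Z)$ is at least $\frac18+\epsilon p^\top|\lambda_J|$. A point of $Z_\epsilon(x)$ would give $\beta\le\epsilon p^\top|\lambda_J|$. This proves (i).

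For (ii), we use Håstad's theorem [10]: for a lattice $\Lambda_0$ of rank $k\ge1$ and a point $t_0$ in its span, some nonzero $\lambda\in\Lambda_0^*$ satisfies
$$\operatorname{dist}(\lambda^\top t_0,\mathbb Z)\ge\|\lambda\|_2\operatorname{dist}(t_0,\Lambda_0)/(6k^2+1).$$

Since $F(x)$ is integer, $\mathcal G$ is the sum of a subspace and a lattice of rank at most $m$ in a complementary subspace. In particular, $\mathcal G$ is closed. By hypothesis, $t-\mathcal G$ misses the compact set $\{0\}\times[-p,p]$. So it also misses $[-\tau,\tau]^I\times[-p,p]$ for some $\tau>0$. Rescale the coordinates so that this box becomes $[-1,1]^n$. Then $\operatorname{dist}(t,\mathcal G)>1$, and $p^\top|\lambda_J|$ becomes $\|\lambda_J\|_1$.

Write $\mathcal G=L+\Lambda_0$ with $L$ a subspace and $\Lambda_0\subset L^\perp$ a lattice. Write $t=t_L+t_0+t_1$ with $t_L\in L$, $t_0\in\operatorname{span}\Lambda_0$ and $t_1\perp\mathcal G$. If $\|t_1\|_2\ge\frac12$, take $\lambda=t_1/(2\|t_1\|_2^2)$. Otherwise $\operatorname{dist}(t_0,\Lambda_0)\ge\frac12$, and we take Håstad's vector.

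In both cases, $\lambda$ is nonzero, is integer on $\mathcal G$, and satisfies
$$\beta\ge\|\lambda\|_2/(14m^2)\ge2\epsilon\|\lambda_J\|_1.$$
While $\beta<\frac14$, doubling $\lambda$ doubles $\beta$ and preserves these properties. So we may also assume $\beta\ge\frac14$. Averaging the two bounds gives $\beta\ge\frac18+\epsilon\|\lambda_J\|_1$. □

The cutting set of an index requires one of the following:

1. a certificate (7);
2. a point $u\in Z_1(x)$ that violates a row of $\mathcal U(x)$;
3. a point $u\in Z_1(x)$ and a recourse $y\in\mathcal Y(x,u)$ with $\eta\ge c_2y$.

Its only products of variables are $F(x)u$ and $\lambda^\top F(x)$. Both already occur in the optimality conditions used in [18].

### 4.2 Convergence and Complexity

We change only the second half of Step 5. Apply Lemma 1 to $F(x^*)$, $b(x^*)$ and $u^*$ to get $(I,J)$, $s$ and $\sigma$. For $j\in J$, let $p_j$ be the power of $2$ in $\big(\sigma_j/(4m),\,\sigma_j/(2m)\big]$, and let $\hat s_j=\epsilon p_j\lfloor s_j/(\epsilon p_j)\rfloor$. Add the cutting set of $(I,J,p,\hat s)$.

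**Theorem 9.** *The modified algorithm has the same output guarantee as in Theorem 6, and the number of cutting sets it generates is at most*
$$\binom\mu n\binom nm\Big(112\,m^4\big(3+\log_2(\Delta H)\big)\Big)^m.$$

*Proof.* Claim 1: The master problem is a relaxation of (1).

*Proof of Claim 1.* Let $x\in\mathcal X$ and $\eta\ge\eta_o(x)$. If $Z_1(x)$ is empty, Lemma 8(ii) gives the first alternative. Otherwise, any point of $Z_1(x)$ gives the second or the third. □

Claim 2: The cutting set generated at $x^*$ forces $\eta\ge\eta_o(x^*)$ at $x^*$.

*Proof of Claim 2.* We have $u^*\in Z_\epsilon(x^*)$, so Lemma 8(i) excludes a certificate. By (3), any $u\in Z_1(x^*)$ satisfies $|A(u_d-u_d^*)|\le2p\le\sigma_J/m$. Admissibility gives $u_d=u_d^*$, and the rows in $I$ give $u=u^*$. As $u^*\in\mathcal U(x^*)$, only the third alternative remains. □

As in Theorem 6, the output is correct and no index is generated twice. Each $p_j$ is a power of $2$ in $\big(1/(8m\Delta),\,H/(2m)\big]$, which leaves at most $3+\log_2(\Delta H)$ choices. Each $\hat s_j/(\epsilon p_j)$ is a nonnegative integer below $4m/\epsilon=112m^4$. Multiplying by the number of pairs $(I,J)$ gives the bound. □

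## 5 Extension to Mixed Integer Recourse

Return to RHS dependence, and let the recourse also have a discrete part $y_d$ in a finite set $\mathbb Y_d$. Assume relatively complete recourse, that is, the continuous part is feasible for all $x\in\mathcal X$, $u\in\mathcal U(x)$ and $y_d\in\mathbb Y_d$. Let $\mathcal P_\Pi$ be the set of extreme points of its dual polyhedron. As in [18, Section 4],
$$Q(x,u)=\min_{y_d\in\mathbb Y_d}\max_{\pi\in\mathcal P_\Pi}\ell_{y_d,\pi}(x,u),\qquad\ell_{y_d,\pi}(x,u)=c_{2,d}y_d+\pi^\top(d-B_1x-Eu-B_{2,d}y_d).$$

Now there may be no worst-case scenario among the vertices of $\mathcal U(x)$. One extra variable repairs this. Let $F^+(\hat\eta,u)\le b^+(x)$ be the system consisting of $Fu\le b(x)$ and all rows $\hat\eta\le\ell_{y_d,\pi}(x,u)$, scaled so that $F^+$ is integer. It has $\mu^+=\mu+|\mathbb Y_d||\mathcal P_\Pi|$ rows, and still only $m$ integer variables. Let $\Delta^+$ bound its subdeterminants. For $\rho\in\mathcal R(F^+)$, we use the $u$-part of $\rho(b^+(x))$ as a scenario map in (2), with the mixed integer recourse.

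**Corollary 3.** *These cutting sets form an exact family of size at most*
$$\kappa_m\binom{\mu^+}{n+1}\binom{n+1}{m}(1+m\ln\Delta^+)^{m-1}.$$
*In particular, the factor $|\mathbb U_d|$ disappears here too.*

*Proof.* Fix $x$ and a worst-case scenario $u^0$, which exists by continuity and compactness. Keep the rows $Fu\le b(x)$ and, for each $y_d$, one row whose $\pi$ is optimal at $u^0$. This subsystem has rank $n+1$.

Each of its mixed integer solutions satisfies $\hat\eta\le Q(x,u)$, and $(\eta_o(x),u^0)$ is one of them. So its lexicographically largest solution is a vertex whose $u$-part is a worst-case scenario. By Theorem 5, a rule of the subsystem produces this vertex. The rules attached to a frame depend only on the rows of that frame, so this rule belongs to $\mathcal R(F^+)$. □

## 6 Conclusions

The integer part of a DDU scenario need not be enumerated. Under RHS dependence, the worst-case number of rounding cutting sets for a matrix $F$ lies between $\nu(F)$ and $\kappa_m\nu(F)$. Under LHS dependence with integer data, split certificates give a bound that is still polylogarithmic in the data.

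These results count cutting sets, and each master problem remains a mixed integer program. The gain concerns a few integer variables with wide ranges; for binary variables, $|\mathbb U_d|\le2^m$ is already smaller than $\kappa_m$. We have not tested the algorithms numerically. It remains open whether $\kappa_m$ can be reduced to $2^{O(m)}$, and whether the exponent $m$ in Theorem 9 can be lowered to $m-1$.

## Appendix

We prove Lemma 4 along the lines of Davenport's lemma, but choose the order of the coordinates at random. The expectation computed below is the standard one for volume sampling [1].

Let $L\subseteq\mathbb R^m$ be a subspace of dimension $k$, and let the columns of $O$ be an orthonormal basis of $L$. By the Cauchy–Binet formula, $\mathbf P^L(K)=(\det O_K)^2$ is a probability distribution on the sets $K$ of $k$ rows. Lyons [16, Section 6 and Theorem 8.1] proves that $\mathbf P^L$ is stochastically dominated by $\mathbf P^{L'}$ whenever $L\subseteq L'$. Equivalently, by Strassen's theorem, there is a coupling of $K\sim\mathbf P^L$ and $K'\sim\mathbf P^{L'}$ with $K\subseteq K'$.

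**Lemma A.1.** *Let $L_1\subset\dots\subset L_m=\mathbb R^m$ be subspaces with $\dim L_k=k$. The coordinates can be ordered so that $\|v\|_2\le m^2\max_{i\le k}|v_i|$ for all $k$ and all $v\in L_k$.*

*Proof.* Composing the couplings gives a random chain $K_1\subset\dots\subset K_m$ with $K_k\sim\mathbf P^{L_k}$.

Fix $k$, and let $O$ belong to $L_k$. For a set $K$ of positive probability, put $T_K=OO_K^{-1}$, so that $v=T_Kv_K$ for $v\in L_k$. The rows of $T_K$ in $K$ form an identity matrix. By Cramer's rule, the squared entry in row $i\notin K$ and column $j\in K$ is $\mathbf P^{L_k}(K-j+i)/\mathbf P^{L_k}(K)$. Each $k$-set arises as $K-j+i$ in at most $k(m-k)$ ways. Hence the Frobenius norm satisfies
$$\mathbb E\,\|T_{K_k}\|_F^2\le k+k(m-k)\le m^2.$$

Summing over $k$, some chain has $\sum_k\|T_{K_k}\|_F^2\le m^3$. Order the coordinates so that $K_k=\{1,\dots,k\}$ for this chain. For $v\in L_k$ we get $\|v\|_2\le m^{3/2}\|v_{K_k}\|_2\le m^2\max_{i\le k}|v_i|$. □

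*Proof of Lemma 4.* Let $\Lambda'=\operatorname{diag}(p)^{-1}\Lambda$ and $L_0=\{0\}$. For $k=1,\dots,m$, choose a shortest vector $v^k\in\Lambda'\setminus L_{k-1}$, let $\lambda_k=\|v^k\|_2$, and let $L_k=\operatorname{span}(v^1,\dots,v^k)$. Admissibility of $p$ gives $1<\lambda_1\le\dots\le\lambda_m$. Hadamard's inequality gives $\prod_k\lambda_k\ge\det\Lambda'=\det\Lambda/\prod_ip_i$.

Order the coordinates by Lemma A.1, and let $r_i$ be the power of $2$ with
$$\lambda_ip_i/(2m^2)\le r_i<\lambda_ip_i/m^2.$$
Both lower bounds in Lemma 4 follow at once.

It remains to check admissibility. A nonzero $v\in\Lambda'$ lies in $L_k\setminus L_{k-1}$ for some $k$, so $\|v\|_2\ge\lambda_k$. By Lemma A.1, some $i\le k$ satisfies
$$|v_i|\ge\lambda_k/m^2\ge\lambda_i/m^2>r_i/p_i.$$
Thus the vector $\operatorname{diag}(p)\,v\in\Lambda$ lies outside $[-r,r]$, and $r$ is admissible. □
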